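# Scalar Kac–Rice formulas for single-index models: a short proof, and their range of validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maillard, Bonnaire and Biroli obtained, by arguments of theoretical physics, finite-dimensional formulas for three annealed complexities of the empirical risk of Gaussian single-index models. We give a short proof of their main result, the reduction of variational problems over probability measures to problems over a few scalars. It rests on two elementary lemmas and holds for generic smooth losses, phase retrieval included. We then prove directly that these problems count critical points, using no limit theorem for random matrices other than the Marchenko–Pastur law. For points of sub-extensive index, this last statement requires an extra assumption or a relaxed constraint: we give a polynomial loss for which it is otherwise false.

## 1 Introduction

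The Kac–Rice method expresses the mean number of critical points of an empirical risk through a supremum over the law of the labels [2, 3]. This law enters through the spectrum of a large random matrix, which makes the supremum hard to use. The main result of [1] replaces it by an explicit scalar problem. The derivation in [1] starts from the formulas of [2, 3]. It then invokes the Silverstein–Choi description of the spectral support, a log-determinant identity, and a formal exchange of a supremum and an infimum. We give a proof that takes none of these as an input.

### 1.1 The setting: single-index models and phase retrieval

Let $x_1,\dots,x_n$ be independent standard Gaussian vectors in $\mathbb R^d$, with $n/d\to\alpha>1$. For a unit vector $\theta^\star$, consider on the unit sphere
$$\hat R(\theta)=\frac1n\sum_{i=1}^n\ell(u_i),\qquad u_i=(y_i,y_i^\star)=(x_i\cdot\theta,\;x_i\cdot\theta^\star).$$
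We call $u_i$ the labels, $q=\theta\cdot\theta^\star$ the overlap and $\hat R(\theta)$ the energy. The main example in [1] is the phase retrieval loss $\ell_a=(y^2-y^{\star2})^2/(a+y^{\star2})$, with $a>0$.

### 1.2 Summary of contributions

**The scalar formulas --** Theorem 1 proves the reduction of [1] for all three complexities, at every $\alpha>1$, overlap and energy. One equation and one inequality, both linear in the label law, determine the Stieltjes transform on the closed half-plane. The bulk and the edge of the spectrum are therefore treated together. Duality follows from a finite-dimensional minimization, with no minimax theorem.

**The count --** Theorem 2 identifies the formulas with the complexities. Its upper bound replaces the theorems of Sanov and Varadhan by one entropy inequality. Its lower bound treats the determinant as a polynomial in a small fraction of the samples, and needs no estimate on the smallest singular value of the Hessian.

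**A correction --** The identification fails for some losses when the index is sub-extensive. We give a counterexample, a relaxed formula that remains exact, and a condition under which the original formula is exact.

### 1.3 Related works

The formula over measures for all critical points is due to [2], under an unproved assumption on small eigenvalues. Upper bounds for well-behaved local minima are proved in [3] for a wider class of models. Montanari and Saeed [4] reduce such a bound to finite dimension when the loss has bounded second derivative. Freezing two scalars to make all constraints linear is the idea of [1] and [4], and we keep it. The conditioning on labels comes from [2].

The inequality and the uniqueness argument in Lemma 3 adapt standard computations [5, 6]. Its log-potential identity appears in [2], with variants in [4, 7]. Lemma 4 is a form of classical entropy duality, proved by the truncation familiar from Cramér's theorem [9]. Inequality (8) adapts an argument of Csiszár [8]. The upper bound on determinants follows [10, 11], and an expansion in minors was used to bound perturbed determinants from below in [12].

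### 1.4 Organization of the paper

Section 2 states both theorems and proves the first, apart from a reformulation given in Appendix A. Section 3 proves the second. Section 4 treats examples.

### 1.5 Notations

We write $\nu(f)=\int f\,d\nu$, and a constraint on $\nu(f)$ includes the integrability of $f$. Relative entropy is $H(\cdot|\cdot)$, and $\mathbb C_+$ is the open upper half-plane. For $|q|<1$, $\mu_q$ is the centered Gaussian law of $u=(y,y^\star)$ with unit variances and correlation $q$. We use the following functions of $u$:
$$v=\partial_1\ell,\qquad F=\partial_1^2\ell,\qquad t=yv,\qquad b=\frac{y^\star-qy}{\sqrt{1-q^2}},$$
$$c_q=bv,\qquad K_q=b^2F-t,\qquad w_g=\frac{gF}{\alpha+gF}.$$

## 2 The complexities and their scalar formulas

### 2.1 Critical points, and formulas over probability measures

Fix open intervals $Q\subseteq(-1,1)$ and $B\subseteq\mathbb R$. Let $\mathcal N$ count the critical points with overlap in $Q$ and energy in $B$, and set $\Sigma_{\rm tot}=\lim_d d^{-1}\log\mathbb E\mathcal N$. The complexity $\Sigma_{\rm fin}$ is obtained by counting only points of index at most $\varepsilon d$, and then letting $\varepsilon\downarrow0$. For $\tilde\Sigma_0$ one also requires $\theta^{\star\top}\mathrm{Hess}\,\hat R(\theta)\,\theta^\star\ge0$. In these two cases our results hold with either $\liminf_d$ or $\limsup_d$.

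We use the Marchenko–Pastur theorem in the following form [5]. Let $Z$ be an $n\times d$ standard Gaussian matrix. Let $D$ be deterministic and diagonal, with empirical law converging weakly to the law of $F$ under $\nu$. Then the spectral law of $Z^\top DZ/n$ converges in probability to a probability measure $m_\nu$, whose Stieltjes transform $g=\int(x-z)^{-1}m_\nu(dx)$ satisfies $\alpha\nu(w_g)=1+zg$ for $z\in\mathbb C_+$. Put
$$\kappa(\nu,z)=\int\log|x-z|\,m_\nu(dx),\qquad \iota(\nu)=m_\nu\big((-\infty,\nu(t))\big),$$
$$\mathcal F(q,\nu)=\frac{1+\log\alpha}2+\frac12\log\frac{1-q^2}{\nu(v^2)}+\kappa(\nu,\nu(t))-\alpha H(\nu|\mu_q).$$
The three variational problems of [1] are suprema of $\mathcal F(q,\nu)$ over probability measures with $H(\nu|\mu_q)$ and $\nu(v^2)$ finite:

- $S_{\rm tot}(q,e)$ is the supremum under $\nu(\ell)=e$ and $\nu(c_q)=0$;
- $S_{\rm fin}(q,e)$ has the further constraint $\iota(\nu)=0$;
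- $S_0(q,e)$ has the further constraints $\iota(\nu)=0$ and $\nu(K_q)\ge0$.

We write $S^\varepsilon_{\rm fin}$ and $S^\varepsilon_0$ when $\iota(\nu)=0$ is relaxed to $\iota(\nu)\le\varepsilon$.

### 2.2 Main theoretical results

The loss in [1] is smooth and generic. We give this the following meaning.

**(A1)** The loss is $C^2$, $F\not\equiv0$, and $v,F$ grow at most polynomially. Every polynomial in $(y,y^\star,\ell,v,F)$ vanishes either on all of $\mathbb R^2$ or only on a null set.

The second sentence holds for every real-analytic loss. For $\lambda_A,\lambda_e,\lambda_c,\lambda_t\in\mathbb R$ and $\lambda_h,\lambda_\star\ge0$, let
$$h_\lambda=\lambda_A(A-v^2)+\lambda_e(e-\ell)-\lambda_cc_q+\mathrm{Re}\Big[\lambda_t\frac{\alpha w_g-1-gt}{\alpha g}\Big]+\lambda_h\Big(\frac1\alpha-|w_g|^2\Big)+\frac{\lambda_\star}\alpha K_q,$$
$$\Psi=\frac{-1+(1-2\alpha)\log\alpha}2+\frac12\log\frac{1-q^2}A-\log|g|+\alpha\log\int_\Omega|\alpha+gF|\,e^{-t\,\mathrm{Re}\,g/\alpha+h_\lambda}\,d\mu_q .$$
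Taking the constant terms of $h_\lambda$ out of the integral gives the functional displayed in [1].

**Theorem 1 (scalar formulas).** *Assume (A1), and let $\alpha>1$, $|q|<1$, $e\in\mathbb R$.*

*(i) With $\Omega=B_g:=\{\alpha+gF>0\}$,*
$$S_0(q,e)=\sup_{g>0,\;A>0}\ \inf_\lambda\ \Psi .$$

*(ii) The same formula with $\lambda_\star=0$ gives $S_{\rm fin}(q,e)$.*

*(iii) The same formula with $\lambda_\star=0$, $g\in\overline{\mathbb C}_+\setminus\{0\}$, $\lambda_t\in\mathbb C$ and $\Omega=\{\alpha+gF\ne0\}$ gives $S_{\rm tot}(q,e)$. If a maximizing measure exists, $S_{\rm tot}(q,e)$ is also the largest stationary value of $\Psi$ with $\lambda_t=\lambda_h=\lambda_\star=0$.*

The last sentence is the "extr" formula of [1]; its stationarity equations are written in Appendix A.

To count critical points, we need to control the singularities of the Kac–Rice integrand.

**(A2)** The loss is real-analytic and $\overline Q\subset(-1,1)$. The following quantities are bounded uniformly in $q\in Q$: $\mu_q(|v|^{-\gamma})$ for some $\gamma>0$; $\mu_q(|F/v|^\gamma)$ for each $\gamma\in(0,1)$; and, for some $k$, the density of a sum of $k$ independent copies of $c_q$ under $\mu_q$.

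**(A3)** We have $t\ge-C(1+|u|^2)$, and $|\ell|+|u||v|=o(|u|^2)$ as $|u|\to\infty$ within $\{F<0\}$. For $q\in\overline Q$ and $g>0$, the functions $1,\ell,c_q,K_q,\alpha w_g-gt,w_g^2$ are linearly independent.

**Theorem 2 (the count).** *Assume (A1) and (A2). With all suprema taken over $(q,e)\in Q\times B$:*

*(i) $\Sigma_{\rm tot}=\sup S_{\rm tot}$.*

*(ii) $\Sigma_{\rm fin}=\lim_{\varepsilon\downarrow0}(\sup S^\varepsilon_{\rm fin})$ and $\tilde\Sigma_0=\lim_{\varepsilon\downarrow0}(\sup S^\varepsilon_0)$.*

*(iii) If (A3) also holds, then $\Sigma_{\rm fin}=\sup S_{\rm fin}$ and $\tilde\Sigma_0=\sup S_0$.*

### 2.3 From measures to scalars: proof of Theorem 1

The first lemma depends on $\nu$ only through the law of $F$.

**Lemma 3.** *Suppose that $\alpha\nu(F\ne0)>1$ and $\nu(\log(1+|F|))<\infty$.*

*(a) For every $z\in\overline{\mathbb C}_+$, the system*
$$\alpha\nu(w_g)=1+zg,\qquad \alpha\nu(|w_g|^2)\le1\tag{1}$$
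*has exactly one solution $g=G_\nu(z)$ in $\overline{\mathbb C}_+$. It is jointly continuous in $(\nu,z)$, and bounded uniformly in $z$ on a weak neighborhood of $\nu$. The measure $m_\nu$ has density $\mathrm{Im}\,G_\nu/\pi$.*

*(b) With $g=G_\nu(z)$,*
$$\kappa(\nu,z)=-\log|g|-\mathrm{Re}(zg)+\alpha\nu(\log|1+gF/\alpha|)-1.\tag{2}$$

*(c) For real $\tau$ and $g=G_\nu(\tau)$, we have $m_\nu((-\infty,\tau))=0$ if and only if $g>0$ and $\nu(B_g)=1$.*

*Proof.* (a) The equation in (1) says that $g\neq0$ and $z=x(g):=(\alpha\nu(w_g)-1)/g$. Direct subtraction gives
$$x(g)-x(g')=\frac{g-g'}{gg'}\big(1-\alpha\nu(w_gw_{g'})\big).\tag{3}$$
Taking $g'=\bar g$ shows that, for $z\in\mathbb C_+$, the Stieltjes transform solves (1) with strict inequality.

If $g\ne g'$ both solve (1), then $\alpha\nu(w_gw_{g'})=1$, so $\alpha\nu(|w_g-\overline{w_{g'}}|^2)\le1+1-2=0$. Hence $g'=\bar g$, which is impossible for distinct points of $\overline{\mathbb C}_+$.

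Choose $r$ such that $\alpha\nu\big(r^2F^2/(\alpha+r|F|)^2\big)>1$. This is an open condition on $\nu$, and it forces $|g|<r$ in (1). The system is also closed under limits of $(\nu,z,g)$: the inequality by Fatou's lemma, and the equation because $w_g$ is bounded in $L^2$. Existence for real $z$ and continuity follow. Stieltjes inversion gives the density.

(b) Call the right side $\Phi(z)$. The logarithms in it are uniformly integrable, because $g$ is bounded and $|1+gF/\alpha|^{-1}=|1-w_g|$ is bounded in $L^2$. Thus $\Phi$ is continuous. Also $\Phi(i\eta)=\log\eta+o(1)$ as $\eta\to\infty$, since $i\eta G_\nu(i\eta)\to-1$.

On $\mathbb C_+$, the right side of (2) is the real part of a holomorphic function of $(z,g)$. Its $g$-derivative vanishes by (1), and its $z$-derivative is $-g$. Therefore
$$\int\big(\log|x-z|-\log|1+ix/\eta|\big)\,m_\nu(dx)=\Phi(z)-\Phi(i\eta)+\log\eta .$$
Let $\eta\to\infty$, and then $\mathrm{Im}\,z\downarrow0$, by monotone convergence.

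(c) Suppose there is no mass below $\tau$. Then $G_\nu$ increases from $0$ to $g$ on $(-\infty,\tau]$, so $\alpha\nu(w_s^2)\le1$ for all $s\in(0,g]$. Thus $\int_0^gw_s^2\,ds<\infty$ almost surely. Outside $B_g$ this integrand has a double pole, so $\nu(B_g)=1$.

Conversely, on $B_g$ the modulus $|w_s|$ increases with $s\in(0,g]$. So each such $s$ solves (1) at the real point $x(s)$, which moves continuously from $-\infty$ to $\tau$. By uniqueness $G_\nu$ is real on $(-\infty,\tau]$, and the density vanishes there. ∎

**Lemma 4.** *Let $\mu$ be a probability measure and $L$ a real measurable function on a set $\Omega$. Let $\mathcal C$ be a finitely generated convex cone of real measurable functions on $\Omega$, each vanishing either almost everywhere or almost nowhere. Suppose that $J(h)=\int_\Omega e^{L+h}d\mu$ is finite for some $h\in\mathcal C$. Then*
$$\sup_\nu\big\{\nu(L)-H(\nu|\mu)\big\}=\inf_{h\in\mathcal C}\log J(h),$$
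*where $\nu$ ranges over probability measures on $\Omega$ of finite entropy, with $L$ integrable and $\nu(h)\ge0$ for all $h\in\mathcal C$.*

*Proof.* Call the left side $P$. Jensen's inequality gives $P\le\log J(h)$ for every $h\in\mathcal C$. For the converse we may assume $\mu(\Omega)>0$, and we identify functions that agree almost everywhere.

If some nonzero $h\in\mathcal C$ is nonpositive, it is negative almost everywhere. Then $J(h_0+sh)\to0$ as $s\to\infty$ whenever $J(h_0)<\infty$, and both sides are $-\infty$.

Otherwise, exhaust $\Omega$ by increasing sets $\Omega_j$ on which $L$ and the generators are bounded. Let $J_j$ be the integral over $\Omega_j$. By compactness of the unit sphere of $\mathcal C$, we have $\int_{\Omega_j}h^+d\mu\ge c\|h\|$ on $\mathcal C$ for large $j$. So $J_j$ is coercive and has a minimizer $h_j\in\mathcal C$.

For $\nu_j\propto\mathbf 1_{\Omega_j}e^{L+h_j}\mu$, first-order optimality gives $\nu_j(h)\ge0$ on $\mathcal C$ and $\nu_j(h_j)=0$. Hence
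$$\log J_j(h_j)=\nu_j(L)-H(\nu_j|\mu)\le P.$$
The nested compact sets $\{J_j\le e^P\}$ are therefore nonempty. A common point satisfies $J(h)\le e^P$, by monotone convergence. ∎

*Proof of Theorem 1.* By (A1), Lemma 3 applies to every measure of finite entropy. Sort these measures according to $A=\nu(v^2)$ and $g=G_\nu(\nu(t))$.

By Lemma 3(a) and (c), a measure is feasible and has these two values exactly when it is carried by $\Omega$ and $\nu(h_\lambda)\ge0$ for all allowed $\lambda$. This holds in each of the three cases, with the stated range of $g$. For such measures, (2) gives
$$\mathcal F(q,\nu)=\frac{-1+(1-2\alpha)\log\alpha}2+\frac12\log\frac{1-q^2}A-\log|g|+\alpha\big[\nu(L)-H(\nu|\mu_q)\big],$$
where $L=\log|\alpha+gF|-t\,\mathrm{Re}\,g/\alpha$.

Apply Lemma 4 to $\mathcal C=\{h_\lambda\}$. Its first hypothesis follows from (A1), because $|\alpha+gF|^2h_\lambda$ is a polynomial in $(y,y^\star,\ell,v,F)$. Its second holds with $\lambda_A$ large and the other multipliers zero, because $|gyv|/\alpha-\lambda_Av^2\le|g|^2y^2/(4\alpha^2\lambda_A)$. Taking the supremum over $(g,A)$ proves the three formulas. ∎

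## 3 Counting critical points: proof of Theorem 2

We treat the three counts together. Conditions on $K_q$ are imposed only for $\tilde\Sigma_0$, and the choice $\varepsilon=2$ gives $\Sigma_{\rm tot}$. We write $\hat\nu$ for the empirical law of the labels.

### 3.1 The Kac–Rice formula

Fix $\theta$. Let $Z$ be the $n\times(d-2)$ Gaussian matrix of the components of the $x_i$ orthogonal to $\theta$ and $\theta^\star$. Put $\mathbf v=(v(u_i))_i$, $\mathbf b=(b(u_i))_i$, $F_i=F(u_i)$ and $D=\mathrm{diag}(F_i)$. The spherical gradient is $(\hat\nu(c_q),\,Z^\top\mathbf v/n)$.

Given the labels, conditioning on $Z^\top\mathbf v=0$ replaces $Z$ by $\Pi Z$, where $\Pi$ projects onto $\mathbf v^\perp$. The Hessian becomes
$$\mathcal H=\tfrac1nX^\top DX-\hat\nu(t)\,\mathrm{Id},\qquad X=[\mathbf b,\Pi Z].$$

Call a label regular if $v\nabla c_q\ne0$ there. The pairs $(\theta,\text{data})$ with no regular label form an analytic set of dimension at most $(d-1)+(nd-n)<nd$. So almost surely every $\theta$ with overlap in $Q$ has a regular label.

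At such a pair, the map from the data to the gradient is a submersion, and the zeros of the gradient form a manifold. Apply the coarea formula to the two projections of this manifold, onto the data and onto $\theta$, as in [13, Ch. 13]. The slice of the sphere contributes $|\mathcal S^{d-2}|(1-q^2)^{(d-3)/2}dq$. The density of $Z^\top\mathbf v/n$ at zero is $(2\pi\hat\nu(v^2)/n)^{-(d-2)/2}$. By Stirling's formula,
$$\mathbb E\mathcal N=e^{o(d)}\int_Q e^{\frac d2[1+\log\alpha+\log(1-q^2)]}\,\rho_q(W)\,dq,\tag{4}$$
$$W=\mathbf 1\{\hat\nu(\ell)\in B,\ \hat\nu(K_q)\ge0\}\ \hat\nu(v^2)^{-\frac{d-2}2}\ \mathbb E_Z\big[|\det\mathcal H|\,\mathbf 1\{\mathrm{index}(\mathcal H)\le\varepsilon d\}\big].$$
Here $\rho_q=\delta(\sum_ic_q(u_i))\,\mu_q^{\otimes n}$. Precisely, it is surface measure on the regular part of the level set, weighted by the Gaussian density divided by the norm of the gradient of $\sum_ic_q(u_i)$.

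Integrating out $k$ labels leaves the density of a $k$-fold sum, evaluated at minus the sum of the other terms. So (A2) gives:
$$\text{every marginal of }\rho_q\text{ on }n-k\text{ labels is at most }C_0\,\mu_q^{\otimes(n-k)}.\tag{5}$$

### 3.2 The determinant

**Lemma 5.** *Take a sequence of overlaps in $Q$ and of deterministic labels with $\hat\nu(|u|^2)\le R$. Suppose that $\hat\nu$ converges weakly to an absolutely continuous $\nu$. Put $\tau=\hat\nu(t)$, which need not be bounded.*

*(a) $\mathbb E|\det\mathcal H|\le e^{d\kappa(\nu,\tau)+o(d)}$.*

*(b) For each $\delta>0$, the event $|\mathrm{index}(\mathcal H)/d-m_\nu((-\infty,\tau))|>\delta$ contributes at most $e^{-cd^2}$ to this expectation, for large $d$.*

*(c) If the labels are uniformly bounded and $|\hat\nu(K_q)|$ is bounded away from zero, equality holds in (a).*

*Proof of (a) and (b).* Let $M=X^\top DX/n$. We claim that, outside an event of probability $e^{-cd^2}$, we have $\|Z\|_F\le2n$ and the spectral law of $M$ lies in any prescribed weak neighborhood of $m_\nu$.

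Delete $\mathbf b$, $\Pi$ and the weights with $|F_i|>L$. For large $L$, this is a perturbation whose rank is an arbitrarily small fraction of $d$. So it suffices to treat $Z^\top DZ/n$ with $\|D\|\le L$. For smooth $f$, the gradient of $Z\mapsto\mathrm{tr}f(Z^\top DZ/n)$ has norm at most $4L\|f'\|_\infty$ on the ball $\|Z\|_F\le2n$. Gaussian concentration and the Marchenko–Pastur theorem prove the claim.

Polynomial growth gives $\mathbb E\det\mathcal H^2\le e^{O(d\log d)}$. By Cauchy–Schwarz, the exceptional event contributes at most $e^{-c'd^2}$. Since $m_\nu$ has no atoms, (b) follows.

For $0<\sigma\le1$ one has $\mathrm{tr}|M_1+M_2|^\sigma\le\mathrm{tr}|M_1|^\sigma+\mathrm{tr}|M_2|^\sigma$ [14]. Choose $\sigma\le1/2$ with $|F|^{2\sigma}\le C(1+|u|^2)$. On the ball, writing $X_i$ for the rows of $X$,
$$\mathrm{tr}|M|^\sigma\le\sum_i\big(|F_i||X_i|^2/n\big)^\sigma\le\sum_i\big(|F_i|^{2\sigma}+1+|X_i|^2/n\big)\le C_Rn .$$
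For $0<\eta<1$, the functions $x\mapsto\log\frac{|x-\tau|\vee\eta}{1+|\tau|}$ are $1/\eta$-Lipschitz and bounded in modulus by $\log(1+|x|)+\log(2/\eta)$. Under weak convergence with bounded $\sigma$-moment, their integrals therefore converge uniformly in $\tau$. For a measure with bounded density, the cutoff $\eta$ changes the integral by $O(\eta)$. This proves (a).

*Proof of (c).* The corner entry of $\mathcal H$ is $K=\hat\nu(K_q)$. Taking its Schur complement,
$$\det\mathcal H=K\det(Z^\top\tilde DZ/n-\tau),\qquad \tilde D=\Pi\big(D-D\mathbf b\mathbf b^\top D/(nK)\big)\Pi .$$
The matrix $\tilde D$ has bounded norm, and $\tilde D-D$ has rank at most three. By rotational invariance we may take $\tilde D$ diagonal.

Let $\Delta$ contain its $j=\lfloor\delta n\rfloor$ entries of largest modulus. For small $\delta$, their moduli exceed a constant $c_0>0$ independent of $\delta$. Let $Y$ consist of the corresponding rows of $Z$. The last determinant is $P(Y)=\det(N+Y^\top\Delta Y/n)$, where $N$ is independent of $Y$. Condition on $N$ and diagonalize it, with eigenvalues $\xi_i$. The part of $P$ of top degree $2j$ is
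$$n^{-j}\det\Delta\sum_{|I|=j}\det(Y_I)^2\prod_{i\notin I}\xi_i ,$$
where $Y_I$ consists of the columns in $I$. Different sets $I$ share no monomial.

We use three classical facts.

- By the Hermite expansion, $\|P\|_2^2\ge\sum_\omega\omega!\,p_\omega^2$, the sum running over the top-degree monomials $p_\omega Y^\omega$.
- For $\det(Y_I)^2$, this sum is $\det(\partial)^2\det(Y_I)^2=j!\,(j+1)!$. This follows from Cayley's identity $\det(\partial)\det^s=s(s+1)\cdots(s+j-1)\det^{s-1}$ [15].
- Gaussian hypercontractivity gives $\|P\|_4\le3^j\|P\|_2$ [16]. By Hölder's inequality, $\|P\|_1\ge9^{-j}\|P\|_2$.

Together they yield
$$\mathbb E_Y|P|\ge\Big(\frac{c_0}{9n}\Big)^jj!\;\max_{|I|=j}\prod_{i\notin I}|\xi_i| .$$
The $j$ eigenvalues of smallest modulus have disappeared, at a cost $e^{-O(\delta\log(1/\delta))n}$.

Along subsequences, the spectral law of $N+\tau$ tends to a Marchenko–Pastur limit $m^\delta$, whose law of weights is within $\delta$ of that of $F$ in total variation. By Lemma 3(a), these limits have uniformly bounded densities and tend to $m_\nu$ as $\delta\to0$. Their supports are uniformly bounded too.

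So, with probability tending to one, $\|N\|\le C$ and fewer than $j$ of the $\xi_i$ lie in $[-c\delta,c\delta]$. On this event the maximum is at least $C^{-j}\prod_i(|\xi_i|\vee c\delta)$. With high probability, this is at least $C^{-j}\exp\big(d\int\log|x-\tau|\,m^\delta(dx)-o(d)\big)$. Let $\delta\to0$. ∎

The moment bound in this proof passes to the measures $m_\nu$. The cutoff argument and Lemma 3(a) then give a continuity statement. If $\nu_j$ converges weakly to an absolutely continuous $\nu$ with bounded second moments, and $\tau_j-\tau_j'\to0$, then
$$\kappa(\nu_j,\tau_j)-\kappa(\nu,\tau_j')\to0,\qquad m_{\nu_j}((-\infty,\tau_j))-m_\nu((-\infty,\tau_j'))\to0.\tag{6}$$

### 3.3 The upper bound

**Discarding extreme labels --** Put $r^2=\hat\nu(v^2)$, $T=\max(1,1/r)$ and $\Theta=1+\hat\nu(|u|^2)$, so that $|\hat\nu(t)|\le r\Theta$. The Cauchy–Binet formula and Hadamard's inequality give
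$$|\det\mathcal H|\le\sum_{I\subseteq[n],\,|I|<d}(r\Theta)^{d-1-|I|}\prod_{i\in I}|F_i||X_i|^2/n .$$
Bound $\prod_I|X_i|^2/n$ by $(1+\|X\|_F^2/n^2)^n$, whose mean is at most $(C\Theta)^n$. For $\beta\in(1/\alpha,1)$ and $\zeta\in(0,1)$, we have $T^{|I|}\le T^{\zeta\beta n+(1-\zeta)|I|}$. Hence
$$W\le(C\Theta)^{Cn}\prod_iT^{\zeta\beta}\big(1+|F_i|T^{1-\zeta}\big).\tag{7}$$
Let $V=1+1/|v|$. Then $T\le(1+|v(u_i)|/r)V(u_i)$ for every $i$, and $\prod_i(1+|v(u_i)|/r)\le2^n$. So, for $\delta\in(0,1)$,
$$W\le C_\delta^n\,(e^{\Theta}T)^{-\delta n}\prod_i\phi(u_i),\qquad \phi=e^{2\delta|u|^2}V^\delta\big(V^\zeta+|F|V^{1-\zeta(1-\beta)}\big).$$
Take $\zeta$ small, and then $\delta$ small. Since $|F||v|^{-\gamma}=|F/v|^\gamma|F|^{1-\gamma}$, (A2) bounds $\phi$ in $L^p(\mu_q)$ for some $p>1$. Hölder's inequality over the $n$ cyclic blocks of $n-k$ labels, together with (5), gives
$$\rho_q\Big(\prod_i\phi(u_i)\Big)\le C_0\,\mu_q\big(\phi^{n/(n-k)}\big)^{n-k}\le C^n .$$
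Thus labels with $\max(\Theta,T)>R$ contribute at most $(CR^{-\delta})^n$ to $\rho_q(W)$. On all other labels, (7) gives $W\le C_R^n$.

**The mean label law --** Let $E$ be a permutation-invariant event with $\rho_q(E)>0$, and let $\nu_E$ be the mean of $\hat\nu$ under $\rho_q(\cdot\,|E)$. By (5), the conditional law of $n-k$ labels has density at most $C_0/\rho_q(E)$. All its one-label marginals equal $\nu_E$. Superadditivity of relative entropy with respect to a product measure gives
$$\rho_q(E)\le C_0\,e^{-(n-k)H(\nu_E|\mu_q)}.\tag{8}$$

**Conclusion --** We allow $\varepsilon$ to depend on $d$. It suffices to consider a subsequence on which $\mathbb E\mathcal N\ge e^{-Cn}$. Choose $q_d\in Q$ nearly maximizing the integrand of (4), and choose $R$ so that extreme labels are negligible.

Partition the remaining labels with $W>0$ into cells on which $\hat\nu$, $\hat\nu(t)$ and $\log r$ each vary by $o(1)$, using the bounded-Lipschitz norm for $\hat\nu$. Only $e^{o(d)}$ cells are needed, because $\hat\nu$ lies in a compact set and the two scalars are polynomially bounded. Let $E$ be the cell contributing most, and put $\nu_d=\nu_E$.

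Averaging preserves convex constraints. So $\nu_d(c_{q_d})=0$, $\nu_d(\ell)\in B$ and $\nu_d(K_{q_d})\ge0$ hold exactly, and $\nu_d(|u|^2)\le R$. Moreover $\nu_d$, $\nu_d(t)$ and $\log\nu_d(v^2)$ are within $o(1)$ of their empirical counterparts throughout $E$.

Since $W\le C_R^n$ on $E$, (8) bounds the entropies $H(\nu_d|\mu_{q_d})$. Along a subsequence, $(q_d,\nu_d)\to(q,\nu)$ with $H(\nu|\mu_q)<\infty$.

Apply Lemma 5 to labels nearly maximizing $W$ on $E$. For these labels $W\ge e^{-C'n}$, so part (b) controls the index. Part (a), with (4), (6) and (8), controls the count. We obtain
$$\iota(\nu_d)\le\varepsilon+o(1),\qquad \frac1d\log\mathbb E\mathcal N\le\mathcal F(q_d,\nu_d)+o(1).\tag{9}$$
For fixed $\varepsilon$, the upper growth rate is therefore at most $\sup S^{2\varepsilon}$.

### 3.4 The lower bound

**Adjusting moments --** Suppose that finite measures $\nu_j$ converge weakly to an absolutely continuous $\nu$. Let $f_1,\dots,f_l$ be continuous and linearly independent on every set of positive measure. Fix a continuous, compactly supported $\chi\ge0$ with $\nu(\chi)>0$.

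The matrices $(\nu_j(\chi f_if_{i'}))$ converge to an invertible matrix. Multiplying $\nu_j$ by $1+\chi\sum_is_if_i$, with $s=o(1)$, can therefore produce any prescribed $o(1)$ changes of the $\nu_j(f_i)$. Integrals of other continuous functions, and bounded entropies, change by $o(1)$. The $f_i$ need only be defined on the support of $\chi$, and may depend on $j$ if they converge uniformly there.

This applies to $1,c_q,K_q$. Indeed, $c_q\not\equiv0$, and $c_q,K_q$ both vanish at the origin. An identity $K_q=\lambda c_q$ would read $b^2\partial_1v=(y+\lambda b)v$, whose left side vanishes to higher order on the line $b=0$.

**Truncation --** Take $q\in Q$ and $\nu=p\mu_q$ feasible for $S^{\varepsilon/2}$, with $\nu(\ell)\in B$. Restrict $\nu$ to $\{|u|\le j,\ 1/j\le p\le j\}$. Adjust it to restore the mass and the constraints on $c_q$ and $K_q$, and to make $\nu(K_q)\ne0$. By dominated convergence and (6), the changes in $\mathcal F$, $\iota$ and $\nu(\ell)$ vanish as $j\to\infty$.

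We may thus assume that $u$ and $\log p$ are bounded $\nu$-almost surely, that $\nu(K_q)\neq0$, and that $\iota(\nu)<\varepsilon$. A further adjustment gives such a measure for every $q'$ near $q$, with nearly the same value of $\mathcal F$. By Fatou's lemma, it suffices to bound the integrand of (4) from below at one such pair $(q,\nu)$.

**Change of measure --** Let $\rho'=\prod_ip(u_i)\,\rho_q$. Its mass is the density at zero of a sum of $n$ independent copies of $c_q$ under $\nu$. These variables are centered and bounded, and their $k$-fold sum has bounded density. Gnedenko's local limit theorem therefore shows that the mass is of order $n^{-1/2}$.

By (5), the marginal of $\rho'$ on $n-k$ labels is at most $C\nu^{\otimes(n-k)}$. So a fixed deviation of the empirical mean of a bounded function has exponentially small $\rho'$-mass. Consequently, $\hat\nu\to\nu$ and $\hat\nu(\log p)\to H(\nu|\mu_q)$ uniformly on sets of $\rho'$-mass at least $cn^{-1/2}$.

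These sets have $\rho_q$-mass $e^{-nH(\nu|\mu_q)+o(n)}$. On them, Lemma 5(b) and (c) give
$$\frac1d\log W\to-\frac12\log\nu(v^2)+\kappa(\nu,\nu(t)).$$
The lower growth rate is thus at least $\sup S^{\varepsilon/2}$. Parts (i) and (ii) of Theorem 2 follow.

### 3.5 Removing the relaxation

Part (ii) contains the lower bounds in (iii). For the upper bounds, assume the complexity is finite. Apply (9) along a diagonal sequence $\varepsilon_d\to0$ that realizes it.

The numbers $\nu_d(t)$ are bounded below by (A3), and above because $\iota(\nu_d)\to0$. Pass to a limit $\tau$. By (6), $m_\nu((-\infty,\tau))=0$. So $g=G_\nu(\tau)>0$ and $\nu(B_g)=1$, by Lemma 3(c).

Restrict $\nu_d$ to the open set $B_g$. The removed mass $\delta_d$ tends to zero and lies in $\{F<0\}$. By (A3), the integrals of $1,\ell,t,c_{q_d}$ change by $o(1)$. The integral of $v^2$ does not increase, and that of $K_{q_d}$ decreases by at most $o(1)$. The entropy integral increases by at most $-\delta_d\log\delta_d$.

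For $s<g$, the function $w_s$ is bounded and continuous on $\overline{B_g}$. So, if $s_d\uparrow g$ slowly enough, the integrals of $w_{s_d}$ and $w_{s_d}^2$ converge to $\nu(w_g)$ and $\nu(w_g^2)$. The restricted measures therefore satisfy (1) up to $o(1)$, with $s_d$ in place of $g$ and their integral of $t$ in place of $z$.

Adjust the six functions in (A3), taken at $(q_d,s_d)$, with $\chi$ supported in $B_g$. This restores the mass, the energy $\nu_d(\ell)$, the constraints on $c_{q_d}$ and $K_{q_d}$, and system (1), all exactly. The resulting measure $\nu_d'$ is carried by $B_g\subseteq B_{s_d}$, so $\iota(\nu_d')=0$ by Lemma 3. Finally, $\mathcal F(q_d,\nu_d')\ge\mathcal F(q_d,\nu_d)-o(1)$ by (6). This proves (iii). ∎

## 4 Applications, and a counterexample

### 4.1 Phase retrieval

The loss $\ell_a$ satisfies (A1), so Theorem 1 applies. It also satisfies (A2) whenever $\overline Q\subset(-1,1)$. Indeed,
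$$v=\frac{4y(y-y^\star)(y+y^\star)}{a+y^{\star2}},\qquad \frac Fv=\frac1y+\frac1{y-y^\star}+\frac1{y+y^\star},$$
which gives the two moment conditions.

For the density, write $y=qy^\star+\sqrt{1-q^2}\,\xi$ with $\xi$ standard Gaussian. Given $y^\star$, the function $c_q$ is a polynomial in $\xi$ of degree at most four. Up to factors bounded above and below, its two top coefficients are $-q/(a+y^{\star2})$ and $(1-4q^2)y^\star/(a+y^{\star2})$. Van der Corput's estimate reads
$$\Big|\mathbb E\exp\Big(i\sum_{j\le4}p_j\xi^j\Big)\Big|\le C\big(\max_{j\ge1}|p_j|\big)^{-1/4}.$$
It gives $|\mu_q(e^{isc_q})|\le C|s|^{-1/4}$, so $k=5$ works. Thus Theorem 2(i) and (ii) hold for every $a>0$ and $\alpha>1$.

In (A3), we have $t\ge-y^{\star2}$. Linear independence also holds. The complex poles of $w_g$ in $y$ eliminate the last two functions. The diagonal $y=y^\star$ then eliminates $1$ and $K_q$, and the line $b=0$ eliminates $\ell$.

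The $o(|u|^2)$ condition fails. However, Section 3.5 uses it only outside $B_g$, and here $F>-4$. So the conclusion of Theorem 2(iii) holds whenever the limiting $g$ there is at most $\alpha/4$.

This is automatic when $\alpha\ge\alpha_0(a,Q)$ and the complexity is at least $-\alpha$. Indeed, under the latter condition, the radius $R$ and the entropy bound of Section 3.3 can be chosen independently of $\alpha\ge2$. By compactness, $\nu\big(F^2/(4+|F|)^2\big)$ is then bounded below. If $g>\alpha/4$, (1) bounds the same quantity by $1/\alpha$, which is impossible for large $\alpha$.

### 4.2 Robust regression

The non-convex loss $\log(1+(y-y^\star)^2)$ satisfies all three assumptions whenever $\overline Q\subset(-1,1)$. Here $v$ is bounded, $|v|^{-1/2}$ is integrable, and $|F/v|\le1/|y-y^\star|$. Given $y-y^\star$, the variable $b$ is a nondegenerate Gaussian, so $|\mu_q(e^{isc_q})|\le\mu_q(e^{-cs^2v^2})\le C|s|^{-1/2}$. Linear independence is checked as above.

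### 4.3 A loss for which the unrelaxed count fails

**Proposition 6.** *Let $\ell=\frac12y^{\star2}(1-y^2)$, $B=(0,\infty)$ and $0\in Q$. Then $\sup_{Q\times B}S_{\rm fin}=-\infty$, whereas $\Sigma_{\rm fin}>-\infty$.*

*Proof.* Here $2\ell=t-F$. If $\iota(\nu)=0$, Lemma 3 gives
$$\nu(t)=-\frac1g+\nu\Big(\frac{\alpha F}{\alpha+gF}\Big)<\nu(F).$$
So every feasible measure has negative energy.

On the other hand, $2\hat R(\theta)=\frac1n\sum_iy_i^{\star2}-\theta^\top N\theta$, with $N=\frac1n\sum_iy_i^{\star2}x_ix_i^\top$. With probability at least $e^{-Cn}$, three independent events occur: $y_1^{\star2}>12n$; $|y_i^\star|\le1$ for all $i\ge2$; and the data matrix restricted to $\theta^{\star\perp}$ has norm at most $3\sqrt n$.

All eigenvalues of $N$ but the largest are then at most $10$. The eigenvectors ranked $2,\dots,j+1$ are critical points of index at most $j$ and energy greater than $1$. One of them has squared overlap at most $1/j$, so its overlap lies in $Q$ for a large fixed $j$. ∎

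A single sample can thus shift the energy while changing the index by a bounded amount. This does not contradict [3, 4], whose bounds concern local minima of losses with bounded second derivative.

## 5 Conclusion

The scalar reduction of [1] follows from uniqueness in system (1) and a finite-dimensional minimization. The same system provides the regularity needed to count critical points, in both directions.

**Limitations --** Theorem 1 covers all three variational problems, including phase retrieval at all parameters. Their identification with the counts cannot hold for every smooth loss, by Proposition 6, and our sufficient conditions may not be sharp. Theorem 2 excludes intervals of overlaps that reach $\pm1$. For phase retrieval, we have not decided whether the relaxation in Theorem 2(ii) can be removed when $g>\alpha/4$. The predictions of [1] on Hessian outliers and gradient descent are not addressed.

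## Appendix A. The saddle-point form of the total complexity

We prove the last sentence of Theorem 1(iii). Set $\lambda_t=\lambda_h=\lambda_\star=0$, and let $\nu$ be the probability measure proportional to the integrand of $\Psi$. Stationarity means
$$\nu(v^2)=A,\quad\nu(\ell)=e,\quad\nu(c_q)=0,\quad2\alpha A\lambda_A=1,\quad g=G_\nu(\nu(t)).\tag{10}$$
The last equation is the limit as $\eta\downarrow0$ of $g=G_\nu(\nu(t)+i\eta)$. That is the stationarity condition in $g$ for the regularized functional $\Psi+\eta\,\mathrm{Im}\,g$ of [1].

At a solution of (10), the measure $\nu$ is feasible and $\Psi=\mathcal F(q,\nu)$ by (2). So every stationary value is at most $S_{\rm tot}(q,e)$.

Conversely, let $\nu=p\mu_q$ be a maximizer, and define $A$ and $g$ by (10). Consider probability measures $\nu_s=\nu+s\xi$ for small $s\ge0$. Here $\xi$ is a signed measure with bounded density and compact support in $\Omega$, and $\xi(1)=\xi(\ell)=\xi(c_q)=0$.

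For $\eta>0$, the function $g_s=G_{\nu_s}(\nu_s(t)+i\eta)$ is differentiable in $s$. This follows from the implicit function theorem, (3), and the strict inequality in (1). Since (2) is stationary in $g$,
$$\frac{d}{ds}\kappa(\nu_s,\nu_s(t)+i\eta)=\xi\big(\alpha\log|\alpha+g_sF|-t\,\mathrm{Re}\,g_s\big).$$
Integrate in $s$ and let $\eta\downarrow0$, using Lemma 3. Apart from its entropy term, $\mathcal F(q,\nu_s)$ then has right derivative $\xi(\varphi)$ at zero, where
$$\varphi=\alpha\log|\alpha+gF|-t\,\mathrm{Re}\,g-\frac{v^2}{2A}.$$

On $\{1/j<p<j\}$, both signs of $\xi$ are allowed. Letting $j\to\infty$ shows that $\varphi-\alpha\log p$ is a linear combination of $1,\ell,c_q$ on $\{p>0\}$.

If $\Omega\cap\{p=0\}$ had positive measure, we could add mass there and restore the three constraints within some set $\{1/j<p<j\}$. This is possible because, by (A1), any linear relation among $1,\ell,c_q$ on that set holds everywhere. The entropy term would gain order $s\log(1/s)$, while all other terms change by $O(s)$. This contradicts maximality.

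Hence $\nu$ is proportional to the integrand of $\Psi$, with $\lambda_A=1/(2\alpha A)$. It solves (10), and the corresponding stationary value is $S_{\rm tot}(q,e)$. ∎
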